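\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumerate,algorithm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\lle}{\preceq^{\ell}}
\newcommand{\Stat}{\mathrm{Stat}(C)}
\DeclareMathOperator{\slope}{sl}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\cut}{cut}
\DeclareMathOperator{\TV}{TV}

\title{A Complexity Dichotomy for Finding Dominating Nearly Stationary Points of Set Optimization Problems with $\ell_1$-Type Terms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This work determines when a nearly stationary point that is at least as good as a given initial point can be found in polynomial time for unconstrained set optimization with $\ell_1$-type terms under the lower set-less relation. The objective map consists of $p$ functions with at least two criteria. Each criterion is a quadratic function plus a non-negative multiple of $\|Bx\|_1$, where $B$ is non-singular. The ordering cone is rational, polyhedral and pointed, and has $(1,\dots,1)$ in its interior. Time is measured against the input length, the reciprocal accuracy, and natural bounds on smoothness, conditioning and possible decrease. If all terms share one matrix, the problem is polynomially solvable for every such cone, with $p$ part of the input. With two matrices, it is polynomially solvable for each fixed $p$, and NP-hard when $p$ is part of the input, even for strongly convex functions. With three or more matrices and fixed $p$, an explicit condition on the cone separates the polynomial cases from the NP-hard ones. For one matrix, our method needs no partition set, no regularity and no cone-convexity. If an arbitrarily small fixed slack in the domination is allowed, it has rate $\mathcal{O}(1/\sqrt{k})$, and all accumulation points of its outputs, as the tolerance vanishes, are stationary. We also show that a total variation penalty is tractable for signals and NP-hard for images with three rows.
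\end{abstract}

\section{Introduction}
In set optimization, each decision produces a set of outcome vectors, and decisions are ranked by comparing these sets. Such problems arise, for example, from multiobjective problems with uncertain data \cite{khan,bouza}. We use the lower set-less relation of a cone $C\subset\R^m$, given by
\[
U\lle V\iff V\subseteq U+C,
\]
and study the problem
\begin{equation}\tag{$\mathrm{SOP}_\ell$}\label{sop}
\lle\text{-}\min_{x\in\R^n} H(x),\qquad H(x):=\{h^1(x),\dots,h^p(x)\},\quad h^j:=f^j+g^j .
\end{equation}
Each $f^j:\R^n\to\R^m$ is continuously differentiable. Unless stated otherwise, the components of $g^j$ are
\begin{equation}\label{model}
g^j_i(x)=c^j_i\,\|B^j_i x\|_1,\qquad c^j_i\ge 0,\quad B^j_i\in\R^{n\times n}\text{ non-singular}.
\end{equation}
These terms include sparsity penalties in any basis. They are also the worst cases of uncertain linear terms over parallelotopes, since $\max\{x^\top y\mid\|Ay\|_\infty\le c\}=c\|A^{-\top}x\|_1$. The number of distinct matrices in \eqref{model} is denoted by $\nu$.

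For $p=1$, the problem \eqref{sop} is a composite vector problem, for which proximal gradient methods were given in \cite{tanabe,bello}. Objectives with a difference-of-convex structure are treated in \cite{tuyen}. For general $p$ and $g^j=0$, Bouza et al.\ \cite{bouza} introduced stationarity conditions and a steepest descent method, whose analysis assumes a regular limit point. Later methods in that framework are reviewed in \cite{hz}. Recently, Raushan et al.\ \cite{source} gave two proximal gradient methods for $C$-convex terms $g^j$ and proved an $\mathcal{O}(1/\sqrt k)$ bound on the smallest search direction. They tested the methods on the terms \eqref{model}, and named $\ell_1$-type terms and image processing as a next target.

That bound does not settle the computational complexity of \eqref{sop}, for three reasons. First, each iteration minimizes over a partition set, whose size can be exponential in $p$. Second, vanishing directions do not make the limit stationary (Remark~\ref{rem:limit}). Third, the terms \eqref{model} need not be $C$-convex when $\R^m_+\not\subseteq C$, as happens for one of the two cones used in \cite{source}.

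We therefore ask when \emph{any} method can deliver, in polynomial time, what a descent method is meant to deliver: a nearly stationary point $x$ with $H(x)\lle H(x^0)$. Table~\ref{tab} gives the answer. It assumes $m\ge2$, quadratic $f^j$, and a fixed pointed rational polyhedral cone with $(1,\dots,1)$ in its interior. Polynomial time refers to the size in Definition~\ref{def:problem}, which includes the reciprocal accuracy and the condition numbers of the matrices.

\begin{table}[ht]
\centering\small
\begin{tabular}{l p{4.7cm} p{3.5cm} l}
\toprule
Matrices allowed & $p=1$ & fixed $p\ge2$ & $p$ in the input\\
\midrule
one & P & P & P\\
two & P & P & NP-hard\\
three or more & NP-hard if some vector of the dual cone has two positive entries and a negative entry; otherwise P & P if $\R^m_+\subseteq C$; otherwise NP-hard & NP-hard\\
\bottomrule
\end{tabular}
\caption{Complexity of finding a dominating nearly stationary point (P: polynomial time)}\label{tab}
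\end{table}

Our contributions are the following.
\begin{itemize}
\item We prove the classification in Table~\ref{tab} (Theorem~\ref{thm:main}). The hard cases stay hard for componentwise strongly convex functions, and when domination is relaxed by a constant.
\item One method covers all polynomial cases. It is analyzed for general smooth $f^j$ under Assumption~\ref{ass}. With a fixed slack in the domination, it has rate $\mathcal{O}(1/\sqrt k)$ and gives stationary accumulation points without regularity (Theorems~\ref{thm:alg} and~\ref{thm:limit}). For one matrix, it uses only function values and enumerates no partition set.
\item A common total variation penalty is tractable for signals and NP-hard for images with three rows (Theorem~\ref{thm:tv}).
\end{itemize}

Several ingredients have known sources. Our merit function uses log-sum-exp smoothing \cite{nesterov}, which was applied to sets of solutions in \cite{lin}. Beck and Hallak \cite{beck} showed that finitely many spanning directions detect stationarity of a smooth function minus a convex one. Greenstein and Hallak \cite{green} obtained finite-time rates for such methods, for a residual restricted to sufficiently long feasible steps. Our Lemma~\ref{lem:push} adds a soft-thresholding step to this idea, and thereby controls a full ball however close the kinks are. Hardness of \emph{testing} stationarity of piecewise affine functions is known \cite{tian}, and the use of homogeneity to pass from testing to finding follows Ahmadi and Zhang \cite{ahmadi}.

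Section~\ref{sec2} fixes the notation. Section~\ref{sec3} discusses stationarity and introduces the merit function. The method is stated in Section~\ref{sec4} and analyzed in Section~\ref{sec5}. Section~\ref{sec6} proves the hardness results, and Section~\ref{sec7} concludes.

\section{Preliminaries and terminologies}\label{sec2}
We use the following notation.
\begin{itemize}
\item $[p]:=\{1,\dots,p\}$ and $e:=(1,\dots,1)^\top\in\R^m$, where $m\ge2$.
\item $\|\cdot\|$ is the maximum norm, or the matrix norm that it induces.
\item $|x|$ is the vector of absolute values, and $\iota_1,\dots,\iota_n$ are the coordinate vectors of $\R^n$.
\item $S_\rho(x)_t:=\sign(x_t)\max\{|x_t|-\rho,0\}$ is soft thresholding.
\item $D_vh(x)$ is the one-sided directional derivative.
\item $\mathcal B$ is the set of matrices in the terms $g^j$, and $\kappa:=(2n+1)\max_{B\in\mathcal B}\|B\|\,\|B^{-1}\|$.
\end{itemize}

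Throughout, $C$ is a pointed polyhedral cone with $e\in\mathrm{int}(C)$, and $w\preceq_C w'$ means $w'-w\in C$. The dual cone $C^*$ is generated by a finite set $\mathcal Z$, which we normalize by $z^\top e=1$. With $\phi(w):=\max_{z\in\mathcal Z}z^\top w$, we have $w\preceq_C w'+ce$ if and only if $\phi(w-w')\le c$. Since $m\ge2$ and $C$ is pointed, the open set $\R^m\setminus(C\cup-C)$ is non-empty. So we can fix a rational vector $b$ with
\begin{equation}\label{b}
\phi(b)\ge1\quad\text{and}\quad\phi(-b)\ge1 .
\end{equation}

The \emph{margin} by which $y$ improves on $x$ is
\[
\mu(y,x):=\max\{c\in\R\mid H(y)+ce\lle H(x)\}=-\max_{i\in[p]}\min_{j\in[p]}\phi\bigl(h^j(y)-h^i(x)\bigr).
\]
It is continuous, and $\mu(x,x)=0$. For the initial point $x^0$, put $\mathcal L:=\{x\mid H(x)\lle H(x^0)+e\}$.

\begin{assumption}\label{ass}
There are constants $L,K,\Delta\ge1$ such that, for all $x\in\mathcal L$, $y\in\R^n$, $j\in[p]$ and $z\in\mathcal Z$, we have $\mu(x,x^0)\le\Delta$ and
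\begin{align*}
\bigl|z^\top\bigl(f^j(y)-f^j(x)-\nabla f^j(x)^\top(y-x)\bigr)\bigr|&\le\tfrac L2\|y-x\|^2,\\
\bigl|z^\top\bigl(\nabla f^j(x)^\top(y-x)+g^j(y)-g^j(x)\bigr)\bigr|&\le K\|y-x\|.
\end{align*}
\end{assumption}
This holds, for example, if every $\nabla f^j$ is Lipschitz continuous and $\mathcal L$ is bounded.

We also recall standard facts on log-sum-exp smoothing. The last estimate below holds because the Hessian form is a variance divided by $\sigma$.

\begin{lemma}[\cite{nesterov}]\label{lem:lse}
Let $\sigma>0$ and $E(\alpha):=\sigma\ln\sum_t\exp(\alpha_t/\sigma)$. Then $E(\alpha)\ge\max_t\alpha_t$, the gradient $\lambda=\nabla E(\alpha)$ is a probability vector, and
\[
|E(\alpha+\beta)-E(\alpha)|\le\|\beta\|,\qquad 0\le E(\alpha+\beta)-E(\alpha)-\lambda^\top\beta\le\frac{\|\beta\|^2}{2\sigma}.
\]
\end{lemma}

\section{Optimality condition and merit function}\label{sec3}

\begin{definition}
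A point $x$ is \emph{non-stationary} if there is $v\in\R^n$ such that each minimal element $w$ of $H(x)$ has an index $j$ with $h^j(x)=w$ and $D_vh^j(x)\in-\mathrm{int}(C)$. Otherwise, $x$ is \emph{stationary}.
\end{definition}

This is strong stationarity in the sense of \cite{bouza}, and it is the condition tested by the methods of \cite{source}. The possible choices of one index for each minimal element form the \emph{partition set}. We measure stationarity in two ways that depend only on the sets $H(\cdot)$:
\[
\slope(x):=\limsup_{y\to x,\ y\ne x}\frac{\max\{\mu(y,x),0\}}{\|y-x\|},\qquad
\theta_l(x):=\sup_{y\in\R^n}\Bigl\{\mu(y,x)-\frac l2\|y-x\|^2\Bigr\}\quad(l>0).
\]

\begin{proposition}\label{prop:stat}
A point $x$ is stationary if and only if $\slope(x)=0$. The function $\theta_l$ is non-negative and lower semi-continuous, and each of its zeros is stationary.
\end{proposition}
\begin{proof}
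Let $x$ be non-stationary with direction $v$. Every element of $H(x)$ lies above a minimal one. Hence $\mu(x+\alpha v,x)\ge c\alpha$ for some $c>0$ and all small $\alpha>0$, and $\slope(x)>0$.

Conversely, let $\mu(x+\alpha_kv^k,x)\ge c\alpha_k$ with $c>0$, $\alpha_k\downarrow0$ and $\|v^k\|=1$. Along a subsequence, $v^k\to v$ and each minimal element $w$ has a fixed index $j$ with $h^j(x+\alpha_kv^k)+c\alpha_ke\preceq_C w$. In the limit $h^j(x)\preceq_C w$, so $h^j(x)=w$. As $h^j$ is locally Lipschitz and directionally differentiable, $D_vh^j(x)\preceq_C-ce$. Thus $x$ is non-stationary.

Finally, $\theta_l$ is a supremum of continuous functions, and $y=x$ shows that $\theta_l(x)\ge0$. If $\theta_l(x)=0$, then $\mu(y,x)\le\frac l2\|y-x\|^2$ for all $y$, so $\slope(x)=0$.
\end{proof}

\begin{remark}\label{rem:limit}
The residual of \cite{source} lacks this semi-continuity. Take $C=\R^2_+$, $H(x)=\{x^2e,\,2xe\}$ and $x^0=1$. The method without line search of \cite{source}, with parameter $4$, gives $x^k=2^{-k}$. The directions vanish, but the limit $0$ is non-stationary. The same effect is well known in difference-of-convex programming \cite{pang}.
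\end{remark}

As is usual in non-smooth optimization \cite{davis}, we call $x$ \emph{nearly $\varepsilon$-stationary} if there is $\hat x$ with $\|\hat x-x\|\le\varepsilon$ and $\slope(\hat x)\le\varepsilon$.

\begin{definition}\label{def:problem}
Fix a cone $C$ for which $\mathcal Z$ is rational. An instance of $\Stat$ consists of quadratic functions $f^j$, terms $g^j$, a point $x^0$ and an accuracy $\varepsilon\in(0,1]$, all with rational data, together with integers $L,K,\Delta$ for which Assumption~\ref{ass} holds. Its \emph{size} is its bit length plus $L+K+\Delta+\kappa+1/\varepsilon$. The task is to find a nearly $\varepsilon$-stationary point $x$ with $H(x)\lle H(x^0)$.
\end{definition}

We now define the merit function. Fix a slack $\delta\in(0,1]$, and put
\[
\sigma:=\frac{\delta}{\lceil\log_2(p|\mathcal Z|)\rceil},\qquad\Lambda:=L+K+\frac{K^2}{\sigma}.
\]
For an assignment $a\in[p]^p$, let
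\[
\Psi_a(x):=\sigma\ln\sum_{i\in[p]}\sum_{z\in\mathcal Z}\exp\Bigl(\frac{z^\top(h^{a_i}(x)-h^i(x^0))}{\sigma}\Bigr),\qquad\Psi(x):=\min_{a\in[p]^p}\Psi_a(x).
\]
The minimum can be taken separately for each $a_i$. Hence $\Psi(x)$ is obtained from $H(x)$ with $\mathcal O(p^2m|\mathcal Z|)$ operations. Let $\lambda_{i,z}$ be the exponentials in $\Psi_a(x)$ divided by their sum, and define the model
\[
Q_a(y;x):=\Psi_a(x)+\sum_{i,z}\lambda_{i,z}\,z^\top\bigl(\nabla f^{a_i}(x)^\top(y-x)+g^{a_i}(y)-g^{a_i}(x)\bigr).
\]

\begin{lemma}\label{lem:merit}
Under Assumption~\ref{ass}, the following hold for $x,y\in\R^n$ and $t:=\|y-x\|$.
\begin{enumerate}[(i)]
\item $\Psi(x^0)\le\delta$ and $\Psi(x)\ge-\mu(x,x^0)$.
\item $\mu(y,x)\le\Psi(x)-\Psi(y)$.
\item If $x\in\mathcal L$, then $|\Psi_a(y)-Q_a(y;x)|\le\frac\Lambda2t^2$ for every $a$, and $\Psi(y)\ge\Psi(x)-Kt-\frac L2t^2$.
\end{enumerate}
\end{lemma}
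\begin{proof}
(i) The identity assignment gives $\Psi(x^0)\le\sigma\ln(p|\mathcal Z|)\le\delta$. For every $a$, we have $\Psi_a(x)\ge\max_i\phi(h^{a_i}(x)-h^i(x^0))\ge-\mu(x,x^0)$.

(ii) Let $c=\mu(y,x)$ and $\Psi(x)=\Psi_a(x)$. Choose $a'_i$ with $h^{a'_i}(y)+ce\preceq_C h^{a_i}(x)$. Every exponent falls by at least $c/\sigma$, so $\Psi_{a'}(y)\le\Psi(x)-c$.

(iii) The number $z^\top(h^{a_i}(y)-h^{a_i}(x))$ is the sum of the term appearing in $Q_a$, of modulus at most $Kt$, and a remainder of modulus at most $Lt^2/2$. Both claims now follow from Lemma~\ref{lem:lse}.
\end{proof}

\section{A shrink-and-push method}\label{sec4}
The method first shrinks all coordinates of $Bx$ and then pushes one of them. For $B\in\mathcal B$ and $r>0$, put $\rho:=r\|B\|$ and
\[
T_B(x,r):=\bigl\{B^{-1}\bigl(S_\rho(Bx)+d\bigr)\;\big|\;d\in\{0,\pm2n\rho\,\iota_1,\dots,\pm2n\rho\,\iota_n\}\bigr\}.
\]
These $2n+1$ points lie within distance $\kappa r$ of $x$. A \emph{$B$-orthant} is the preimage under $B$ of a closed orthant. A ball may meet all $2^n$ of them, but the next result shows that $T_B(x,r)$ controls the whole ball.

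\begin{lemma}\label{lem:push}
If $Q:\R^n\to\R$ is concave on every $B$-orthant and $\|y-x\|\le r$, then $Q(y')\le Q(y)$ for some $y'\in T_B(x,r)$.
\end{lemma}
\begin{proof}
Put $s:=S_\rho(Bx)$ and $d:=By-s$. Since $\|By-Bx\|\le\rho$, we have $\|d\|\le2\rho$. If $s_t>0$, then $(By)_t\ge(Bx)_t-\rho=s_t$, so $d_t\ge0$. Likewise, $s_t<0$ gives $d_t\le0$. Hence there are signs $\vartheta_t\in\{\pm1\}$ with $\vartheta_ts_t\ge0$ and $\vartheta_td_t\ge0$.

The points $s$ and $s+2n\rho\,\vartheta_t\iota_t$, $t\in[n]$, all lie in the orthant with signs $\vartheta$. Moreover,
\[
By=\Bigl(1-\frac{\|d\|_1}{2n\rho}\Bigr)s+\sum_{t=1}^n\frac{|d_t|}{2n\rho}\bigl(s+2n\rho\,\vartheta_t\iota_t\bigr)
\]
is a convex combination of them. Concavity gives the claim.
\end{proof}

We apply the method under any one of the following conditions.
\begin{itemize}
\item[(T1)] $g^j(x)=W^j|Bx|$ for one non-singular $B$ and arbitrary $W^j\in\R^{m\times n}$.
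\item[(T2)] The terms are as in \eqref{model}, and $\nu\le2$.
\item[(T3)] The terms are as in \eqref{model}, and $\R^m_+\subseteq C$.
\item[(T4)] The terms are as in \eqref{model}, $p=1$, and no vector of $C^*$ has two positive entries and a negative entry.
\end{itemize}
Condition (T1) includes \eqref{model} with $\nu=1$. Under (T1), put $T(x,r):=T_B(x,r)$.

Under (T2)--(T4), each model has the form
\begin{equation}\label{weights}
Q_a(y;x)=(\text{an affine function of }y)+\sum_{B\in\mathcal B}\omega_B\|By\|_1,\qquad\omega_B\in\R .
\end{equation}
Replace each $\omega_B$ by $\max\{\omega_B,0\}$, and let $y_a$ minimize the resulting function over $\|y-x\|\le r$. This is a linear program. In these cases, $T(x,r)$ consists of the points $y_a$, $a\in[p]^p$, and the sets $T_B(x,r)$, $B\in\mathcal B$.

\begin{proposition}\label{prop:trial}
Let one of (T1)--(T4) hold. For every $a$ and every $y$ with $\|y-x\|\le r$, there is $y'\in T(x,r)$ with $Q_a(y';x)\le Q_a(y;x)$ and $\|y'-x\|\le\kappa r$.
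\end{proposition}
\begin{proof}
Under (T1), the model is affine on every $B$-orthant, and Lemma~\ref{lem:push} applies.

In the other cases, the weights in \eqref{weights} cannot include two positive ones and a negative one. This is clear under (T2). Under (T3), $\mathcal Z\subset\R^m_+$, so no weight is negative. Under (T4), $\omega_B=\sum_{i:\,B^1_i=B}\zeta_ic^1_i$ with $\zeta=\sum_z\lambda_{1,z}z\in C^*$. Three such weights would give $\zeta$ two positive entries and a negative entry.

If no weight is negative, take $y'=y_a$. Otherwise, there is $B\in\mathcal B$ such that all other matrices have non-positive weights. The model is then concave on every $B$-orthant, and Lemma~\ref{lem:push} applies.
\end{proof}

\begin{algorithm}[ht]
\caption{A shrink-and-push method for \eqref{sop}}\label{alg}
\textbf{Step 0}. Choose $x^0$, a slack $\delta\in(0,1]$ and a tolerance $\tau>0$. Let $J\ge0$ be the least integer with $2\Lambda\kappa^24^{-J}\le\tau$. Set $k:=0$.

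\smallskip
\textbf{Step 1}. Form $T_k:=\bigcup_{s=0}^{J}T(x^k,2^{-s})$.

\smallskip
\textbf{Step 2}. Find $y^k\in\arg\min\{\Psi(y)+\Lambda\|y-x^k\|^2\mid y\in T_k\}$.

\smallskip
\textbf{Step 3}. If $\Psi(y^k)+\Lambda\|y^k-x^k\|^2>\Psi(x^k)-\tau$, stop and return $x^k$.

\smallskip
\textbf{Step 4}. Set $x^{k+1}:=y^k$, increase $k$ by one, and go to Step 1.
\end{algorithm}

Algorithm~\ref{alg} is well-defined, because each linear program has a solution and $T_k$ is finite. Under (T1), an iteration evaluates $H$ at no more than $(J+1)(2n+1)$ new points. Under (T2)--(T4), it solves $(J+1)p^p$ linear programs and evaluates $H$ at no more than $(J+1)(p^p+\nu(2n+1))$ new points.

\section{Convergence and complexity analysis}\label{sec5}

\begin{theorem}\label{thm:alg}
Let Assumption~\ref{ass} and one of (T1)--(T4) hold, and put $l:=16\Lambda\kappa^2$. Algorithm~\ref{alg} stops after at most $2(\Delta+\delta)/\tau$ updates, and its output $x$ has the following properties.
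\begin{enumerate}[(i)]
\item $H(x)\lle H(x^0)+\delta e$.
\item Either $H(x)\lle H(x^0)$, or $\|x-x^0\|\le\delta/\sqrt{\Lambda\tau}$.
\item $\theta_l(x)\le3\tau$.
\item $x$ is nearly $20\kappa\sqrt{\Lambda\tau}$-stationary.
\end{enumerate}
\end{theorem}
\begin{proof}
The two key inequalities \eqref{dec} and \eqref{cert} are stated with room to spare, for use in Theorem~\ref{thm:poly}. By Step 3, every update satisfies
\begin{equation}\label{dec}
\Psi(x^k)-\Psi(x^{k+1})\ge\tfrac34\tau+\Lambda\|x^{k+1}-x^k\|^2\ge\sqrt{\Lambda\tau}\,\|x^{k+1}-x^k\| .
\end{equation}
Lemma~\ref{lem:merit}(i) gives $-\mu(x^k,x^0)\le\Psi(x^k)\le\delta$. Therefore $H(x^k)\lle H(x^0)+\delta e$, so $x^k\in\mathcal L$ and $\Psi(x^k)\ge-\Delta$. This proves the bound on the updates and (i). If $H(x)\lle H(x^0)$ fails, then $\Psi(x)\ge-\mu(x,x^0)>0$, and summing \eqref{dec} proves (ii).

We next show that
\begin{equation}\label{cert}
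\Psi(y)\ge\Psi(x)-3\tau-\tfrac l2\|y-x\|^2\quad\text{for all }y\in\R^n .
\end{equation}
Put $t:=\|y-x\|$. For $t>1$, this follows from Lemma~\ref{lem:merit}(iii), because $K+L/2\le l/2$. For $t\le1$, let $r$ be the smallest radius in Step 1 with $r\ge t$. Then $r^2\le4t^2+4^{-J}$. Choose $a$ with $\Psi(y)=\Psi_a(y)$, and take $y'$ from Proposition~\ref{prop:trial}. By Lemma~\ref{lem:merit}(iii),
\[
\Psi(y)\ge Q_a(y;x)-\tfrac\Lambda2r^2\ge Q_a(y';x)-\tfrac\Lambda2r^2\ge\Psi_a(y')-\tfrac\Lambda2(1+\kappa^2)r^2\ge\Psi(y')-\Lambda\kappa^2r^2 .
\]
The stopping test gives $\Psi(y')>\Psi(x)-\tau-\Lambda\kappa^2r^2$. Hence
\begin{equation}\label{cert2}
\Psi(y)>\Psi(x)-\tau-2\Lambda\kappa^2r^2\ge\Psi(x)-2\tau-\tfrac l2t^2,
\end{equation}
and \eqref{cert} holds. Together with Lemma~\ref{lem:merit}(ii), it yields (iii).

By \eqref{cert}, the function $\Psi(y)+l\|y-x\|^2$ has a minimizer $\hat x$, and $\hat t:=\|\hat x-x\|\le\sqrt{6\tau/l}$. For every $y$,
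\[
\mu(y,\hat x)\le\Psi(\hat x)-\Psi(y)\le l\bigl(\|y-x\|^2-\hat t^{\,2}\bigr)\le l\bigl(2\hat t+\|y-\hat x\|\bigr)\|y-\hat x\| .
\]
Thus $\slope(\hat x)\le2l\hat t\le2\sqrt{6l\tau}\le20\kappa\sqrt{\Lambda\tau}$. As $\hat t\le2l\hat t$, statement (iv) follows.
\end{proof}

For a fixed slack, accuracy $\varepsilon$ therefore takes at most $800\kappa^2\Lambda(\Delta+1)\varepsilon^{-2}$ updates. This is the rate $\mathcal O(1/\sqrt k)$, and $p$ enters the bound only through $\log p$.

\begin{theorem}\label{thm:limit}
Under the assumptions of Theorem~\ref{thm:alg}, fix $\delta$ and run Algorithm~\ref{alg} with a sequence of tolerances tending to zero. Every accumulation point $\bar x$ of the outputs is stationary and satisfies $H(\bar x)\lle H(x^0)+\delta e$.
\end{theorem}
\begin{proof}
The constant $l$ does not depend on $\tau$. By Theorem~\ref{thm:alg}(iii) and Proposition~\ref{prop:stat}, $\theta_l(\bar x)=0$ and $\bar x$ is stationary. The last claim follows from the continuity of $\mu$.
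\end{proof}

For near stationarity, the slack can be removed.

\begin{theorem}\label{thm:poly}
Under (T1), $\Stat$ is solvable in time polynomial in the size. Under (T2), (T3) or (T4), it is solvable in time polynomial in the size and $p^p$.
\end{theorem}
\begin{proof}
Run Algorithm~\ref{alg} with $\delta:=\varepsilon^2/(80\kappa)$ and $\tau:=\varepsilon^2/(1600\kappa^2\Lambda)$. The number of updates is polynomial in the size, and the output $x$ is nearly $(\varepsilon/2)$-stationary. If $H(x)\lle H(x^0)$, return $x$. Otherwise, $\|x-x^0\|\le\varepsilon/2$ by Theorem~\ref{thm:alg}(ii), and we return $x^0$.

It remains to account for finite precision. We make three approximations.
\begin{itemize}
\item The coefficients of each linear program are rounded, keeping the weights non-negative, so that its objective changes by at most $\tau/8$ on the feasible set.
\item The trial points are rounded to a fixed dyadic grid, so that $\Psi(y)+\Lambda\|y-x^k\|^2$ changes by at most $\tau/8$.
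\item The values of $\Psi$ are computed to within $\tau/8$.
\end{itemize}
Then \eqref{dec} still holds. The bound \eqref{cert2} loses at most $5\tau/8$, so \eqref{cert} still holds. Hence all conclusions of Theorem~\ref{thm:alg} persist. All trial points stay within a polynomial distance of $x^0$, so polynomially many digits suffice. Finally, linear programs are solvable in polynomial time.
\end{proof}

\begin{remark}
Unless $\mathrm P=\mathrm{NP}$, the slack is needed for the stronger certificate $\theta_l$, even when $g^j=0$. Given a formula in conjunctive normal form, include in $H$ the function $ib+(\|x\|_2^2-x_t)e$ if clause $i$ contains variable $t$, and $ib+(\|x\|_2^2+x_t)e$ if it contains its negation. The brackets are at least $-1/4$. So, by \eqref{b}, only functions of clause $i$ can lie below $ib$. Hence the signs of any $x\ne0$ with $H(x)\lle H(0)$ satisfy the formula. Conversely, a satisfying sign vector $\vartheta$ gives $\mu(\alpha\vartheta,0)\ge\alpha-n\alpha^2$, and so $\theta_l(0)\ge1/(4n+2l)$. A point with $H(x)\lle H(0)$ and $\theta_l(x)<1/(4n+2l)$ is therefore non-zero exactly when the formula is satisfiable.
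\end{remark}

\section{Hardness results and illustrations}\label{sec6}
Proposition~\ref{prop:trial} avoids models in which two convex $\ell_1$-terms meet a concave one. We now show that this configuration is hard. The concave term can come from a negative entry of a dual vector, or from ties between the functions $h^j$.

\subsection{Problem formulation}
We reduce from the following NP-complete problem \cite{gjs}. Given a simple graph $([n_0],\mathcal E)$ with $n_0\ge2$ and an integer $1\le c_0\le|\mathcal E|$, decide whether some cut has at least $c_0$ edges. Call such a cut \emph{large}, and write $\cut(\vartheta)$ for the size of the cut defined by $\vartheta\in\{\pm1\}^{n_0}$.

Let $u=(s,v,w)\in\R\times\R^{n_0}\times\R^{\mathcal E}=:\R^q$. The integer $\gamma:=2n_0^2-2c_0+1$ is odd and exceeds $2n_0$. Define three square integer matrices by
\begin{gather*}
B_1u:=\bigl(n_0s,\ (n_0(v_i-s))_i,\ w\bigr),\qquad B_2u:=\bigl(n_0s,\ (n_0(v_i+s))_i,\ w\bigr),\\
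B_3u:=\bigl(\gamma s,\ 2v,\ (v_i-v_j+w_{ij})_{ij\in\mathcal E}\bigr).
\end{gather*}
They are non-singular, and the entries of their inverses have modulus at most one. Put
\begin{align*}
F(u)&:=\|B_1u\|_1+\|B_2u\|_1-\|B_3u\|_1\\
&\phantom{:}=2n_0\sum_i\max\{|v_i|,|s|\}+2\|w\|_1-(\gamma-2n_0)|s|-2\|v\|_1-\sum_{ij\in\mathcal E}|v_i-v_j+w_{ij}| .
\end{align*}

\begin{lemma}\label{lem:gadget}
If there is no large cut, then $F\ge0$. If there is one, then every $u$ has a direction $d$ with $\|d\|\le1$ and $D_dF(u)\le-1$.
\end{lemma}
\begin{proof}
The function $F$ is positively homogeneous, and
\begin{equation}\label{vertex}
F(\pm1,\vartheta,0)=2\bigl(c_0-\cut(\vartheta)\bigr)-1 .
\end{equation}
Two moves always decrease $F$. Moving a non-zero $w_{ij}$ towards zero at unit speed gives a derivative of at most $-2+1=-1$. Moving a coordinate $v_i$ with $|v_i|>|s|$ towards zero gives a derivative of at most $-2n_0+2+(n_0-1)\le-1$.

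Suppose that there is no large cut. By the two moves, it suffices to consider $w=0$ and $\|v\|\le|s|$. On this cube, $F$ is concave in $v$. Its minimum is attained at a vertex and is non-negative by \eqref{vertex}.

Now suppose that $\vartheta$ defines a large cut. For $u=0$, take $d=(1,\vartheta,0)$. The two moves settle the case $w\ne0$ and the case $s=0$, $v\ne0$. There remains $w=0$, $s\ne0$. Let $d=(\sign s,\vartheta',0)$, where $\vartheta'_i\in\{\pm1\}$ and $\vartheta'_iv_i\ge0$. Along $u+td$ with $|t|$ small, both $|s|$ and each $\max\{|v_i|,|s|\}$ change by exactly $t$. Each other non-constant term is $-|\alpha+\beta t|$ with an even integer $\beta$. Since $\gamma$ is odd, $t\mapsto F(u+td)$ is concave near zero and its one-sided derivatives are odd integers. Thus $D_dF(u)$ and $D_{-d}F(u)$ are odd integers with a non-positive sum, and one of them is at most $-1$.
\end{proof}

\subsection{The reduction}

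\begin{theorem}\label{thm:hard}
The problem $\Stat$ is NP-hard in each of the following cases.
\begin{itemize}
\item[(H1)] $p=1$, $\nu=3$, and some vector of $C^*$ has two positive entries and a negative entry.
\item[(H2)] $p\ge2$ is fixed, $\nu=3$, and $\R^m_+\not\subseteq C$.
\item[(H3)] $p$ is part of the input and $\nu=2$.
\end{itemize}
This holds even if all weights $c^j_i$ are positive, all components of all $h^j$ are strongly convex, and the requirement $H(x)\lle H(x^0)$ is relaxed to $x\in\mathcal L$. In (H3), every $h^j$ can also be taken $C$-convex.
\end{theorem}
\begin{proof}
The idea is to add variables that transfer gains between the criteria and the functions at fixed exchange rates. Stationarity of $H$ then forces stationarity of one prescribed weighted sum.

\smallskip\noindent\emph{Construction.}
Choose a rational $\zeta\in C^*$ with $\zeta^\top e=1$. In (H1), let it have the stated sign pattern. In (H2), let it have a negative entry, which is possible because $C^*\not\subseteq\R^m_+$. For $I\subseteq[m]$ with $\sum_{i\in I}\zeta_i\ne0$, let $e_I$ be the indicator vector of $I$ divided by $|\sum_{i\in I}\zeta_i|$. Put $I_3:=\{i\mid\zeta_i<0\}$.

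The variable is $x=(u,\xi)$ with $\xi=(\xi_1,\dots,\xi_N)\in(\R^m)^N$, and $x^0=0$. For a parameter $\eta\in(0,1]$, let
\[
P_t(x):=\|B_tu\|_1+\eta\|\xi\|_1=\|\mathrm{diag}(B_t,\eta I)\,x\|_1,\qquad t=1,2,3 .
\]
We define $N$ and maps $G^1,\dots,G^N$ as follows.
\begin{itemize}
\item[(H1)] $N=1$ and $G^1:=P_1e_{I_1}+P_2e_{I_2}+P_3e_{I_3}$. Here $I_1$ and $I_2$ partition $[m]\setminus I_3$, and each contains an index with $\zeta_i>0$.
\item[(H2)] $N=2$, $G^1:=P_1e_{[m]\setminus I_3}+P_3e_{I_3}$, and $G^2:=P_2e$.
\item[(H3)] $N=q+1$, $G^i:=\bigl(P_1/q-|(B_3u)_i|\bigr)e$ for $i\in[q]$, and $G^{q+1}:=P_2e$.
\end{itemize}
Put
\[
R^i(x):=G^i(x)+\xi_i-\frac1N\Bigl(\sum_{t=1}^N\zeta^\top\xi_t\Bigr)e+\frac{\|u\|_2^2+\eta\|\xi\|_2^2}{2N}\,e .
\]
The map $H$ consists of the functions $i\Gamma b+R^i$, $i\in[N]$, where $\Gamma>0$ is chosen below. In (H2), we repeat a function if $p>2$. In (H3), each function with $i\le q$ is replaced by two, in which $-|(B_3u)_i|$ becomes $+(B_3u)_i$ and $-(B_3u)_i$. This does not change $H(x)+C$. The functions now have the form \eqref{model} and the stated convexity properties. With $\chi=1$ in (H1) and (H2), and $\chi=2$ in (H3),
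\begin{equation}\label{sum}
\sum_{i=1}^N\zeta^\top R^i(x)=F(u)+\tfrac12\|u\|_2^2+\chi\eta\|\xi\|_1+\tfrac\eta2\|\xi\|_2^2 .
\end{equation}
Below, $M_1,\dots,M_4\ge1$ are integer-valued polynomials in $n_0$. They depend on $C$, but not on $\eta$ or $\Gamma$.

\smallskip\noindent\emph{The level set.}
For $z\in\mathcal Z$, the non-quadratic part of $z^\top R^i(x)$ has modulus at most $M_1\|x\|_2$. Hence
\begin{equation}\label{lower}
z^\top R^i(x)\ge-M_1\|x\|_2+\frac{\eta}{2N}\|x\|_2^2\ge-\frac{NM_1^2}{2\eta}.
\end{equation}
Take $\Gamma:=1+NM_1^2/\eta$. Note that $H(x^0)=\{i\Gamma b\mid i\in[N]\}$. For $i'\ne i$, the relations \eqref{b} and \eqref{lower} give $\phi\bigl((i'-i)\Gamma b+R^{i'}(x)\bigr)>1$. So $x\in\mathcal L$ implies $R^i(x)\preceq_C e$ for every $i$, and the sum \eqref{sum} is at most $N$. Since $F(u)\ge-\|B_3u\|_1$, every $\hat x=(\hat u,\hat\xi)$ within distance one of $\mathcal L$ satisfies
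\begin{equation}\label{bounds}
\|\hat u\|\le M_2\quad\text{and}\quad\sqrt\eta\,\|\hat\xi\|\le M_2 .
\end{equation}

\smallskip\noindent\emph{The slope.}
Fix such an $\hat x$ and a vector $d\in\R^q$ with $\|d\|\le1$. Put
\[
\pi(d):=D_dF(\hat u)+\hat u^\top d,\qquad E_i:=D_{(d,0)}R^i(\hat x).
\]
By \eqref{sum} and \eqref{bounds}, $\sum_i\zeta^\top E_i=\pi(d)$ and $\|E_i\|\le M_3$. Consider the direction $\bar d:=(d,-E_1,\dots,-E_N)$, whose norm is at most $M_3$. Each $R^i$ is a function of $u$ plus a function of $\xi$. Therefore
\[
D_{\bar d}R^i(\hat x)=E_i-E_i+\frac{\pi(d)}Ne+E_i',
\]
where $E_i'$ comes from the terms $\eta\|\xi\|_1$ and $\eta\|\xi\|_2^2$. By \eqref{bounds}, $\phi(E'_i)\le M_4\sqrt\eta$. Now choose
\[
\eta:=(8qNM_4)^{-2},\qquad\varepsilon:=(9qNM_3)^{-1}.
\]
If $\pi(d)\le-1/(4q)$, then $D_{\bar d}R^i(\hat x)\preceq_C-e/(8qN)$ for all $i$. In that case, $\slope(\hat x)\ge1/(8qNM_3)>\varepsilon$.

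\smallskip\noindent\emph{The decision.}
Let $x=(u,\xi)\in\mathcal L$ be nearly $\varepsilon$-stationary, with witness $\hat x$. By the last step, $\pi(d)>-1/(4q)$ whenever $\|d\|\le1$.
\begin{itemize}
\item Suppose that there is no large cut. If $\hat u\ne0$, then $d=-\hat u/\|\hat u\|$ gives $\pi(d)=-(F(\hat u)+\|\hat u\|_2^2)/\|\hat u\|\le-\|\hat u\|$. Hence $\|\hat u\|<1/(4q)$.
\item Suppose that there is a large cut. The direction from Lemma~\ref{lem:gadget} gives $\pi(d)\le-1+q\|\hat u\|$. Hence $\|\hat u\|>3/(4q)$.
\end{itemize}
Since $\|u-\hat u\|\le\varepsilon<1/(4q)$, a large cut exists exactly when $\|u\|>1/(2q)$.

Finally, $1/\eta$, $1/\varepsilon$, $\Gamma$, $\kappa$ and $L$ are polynomially bounded in $n_0$. The same is true of $K$ by \eqref{bounds}, and of $\Delta$ by \eqref{b} and \eqref{lower}. So the instance has polynomial size.
\end{proof}

\subsection{Classification and illustrations}

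\begin{theorem}\label{thm:main}
Let $m\ge2$, and let $C\subset\R^m$ be a pointed rational polyhedral cone with $e\in\mathrm{int}(C)$. For the terms \eqref{model}, the complexity of $\Stat$ is as stated in Table~\ref{tab}.
\end{theorem}
\begin{proof}
The polynomial entries follow from Theorem~\ref{thm:poly}, using (T1) in the first row, (T2) in the second, and (T4) and (T3) in the third. The remaining entries follow from Theorem~\ref{thm:hard}.
\end{proof}

\begin{remark}
The experiments in \cite{source} use $\R^m_+$ and a narrower planar cone $C_2$, whose dual is generated by $(10,-0.1)$ and $(-0.1,10)$. Suppose that $c^j_2>0$ and that some row of $B^j_2$ is parallel to no row of $B^j_1$. Then $10g^j_1-0.1g^j_2$ has a concave kink, so $g^j$ is not $C_2$-convex. Two of the three test problems on which only the line search method lost runs use $C_2$, although we do not claim that this caused those failures. By Theorem~\ref{thm:main}, the problem for $C_2$ is polynomially solvable for $p=1$ and NP-hard for $p=2$. Unless $\mathrm P=\mathrm{NP}$, no line search that keeps the output in $\mathcal L$, monotone or not, gives a polynomial method for the latter class.
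\end{remark}

We close with total variation. For an array $u$, let $\TV(u)$ be the sum of the absolute differences of horizontally or vertically adjacent entries.

\begin{theorem}\label{thm:tv}
In $\Stat$, let $p$ be part of the input and let $g^j(x)=c\,\TV(u)\,e$ for all $j$. Here $c>0$, the array $u$ is a block of the variables $x$, and $\kappa$ is omitted from the size. The problem is polynomially solvable for arrays with one row, and NP-hard for arrays with three rows.
\end{theorem}
\begin{proof}
For one row, let $B$ replace $u$ by its first entry and its successive differences. Then (T1) holds with $\|B\|\,\|B^{-1}\|\le2n$, and Theorem~\ref{thm:poly} applies.

For $u\in\R^{3\times n_0}$, let $O(u)$ be the horizontal variation of the two outer rows, and let $V(u)$ be the vertical variation. Put $s:=(u_{11}-u_{31})/2$, $v_i:=u_{2i}-(u_{11}+u_{31})/2$, and
\[
\tilde F(u):=(n_0^2+1)O(u)+n_0V(u)-(\gamma-2n_0)|s|-2\|v\|_1-\sum_{ij\in\mathcal E}|v_i-v_j| .
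\]
Then $\tilde F(u)=(n_0^2+1)\TV(u)-\|B_4u\|_1$ for a rectangular matrix $B_4$, whose entries and number $N$ of rows are polynomially bounded.

If an outer row has a jump, shift the entries to its right at unit speed so as to shrink it. This leaves $s$ and $v$ fixed, and the derivative of $\tilde F$ is at most $-(n_0^2+1)+n_0^2=-1$. Finitely many such moves lead to $O(u)=0$, where $\tilde F(u)=F(s,v,0)$. At such a point, a direction $(d_s,d_v,0)$ for $F$ is realized, with the same norm, by the array with middle row $d_v$ and constant outer rows $d_s$ and $-d_s$. The proof of Lemma~\ref{lem:gadget} uses only these directions when $w=0$. Hence that lemma holds for $\tilde F$.

The proof of case (H3) of Theorem~\ref{thm:hard} now applies with $\tilde F$ and $B_4$ in place of $F$ and $B_3$, with $q=3n_0$ and $\chi=0$, and with
\[
G^i:=\Bigl(\frac{n_0^2+1}{N}\TV(u)-|(B_4u)_i|\Bigr)e,\qquad i\in[N],
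\]
each of which is again split into two functions.
\end{proof}

\section{Conclusion and future scope}\label{sec7}
We have classified the complexity of finding a dominating nearly stationary point of \eqref{sop} with the terms \eqref{model}, for quadratic smooth parts and the rational polyhedral cones of Section~\ref{sec2} (Theorem~\ref{thm:main}). The dividing line is whether two different convex $\ell_1$-terms can meet many concave kinks in one local model. When they cannot, Algorithm~\ref{alg} solves the problem in polynomial time (Theorem~\ref{thm:poly}). With a fixed slack, it also reaches stationary points in the limit without regularity (Theorem~\ref{thm:limit}). When they can, the problem is NP-hard despite strong convexity of all components (Theorem~\ref{thm:hard}).

These are worst-case results, and we have not tested the method numerically. Its iteration bound contains the factor $\kappa^2$, and it would be useful to know whether derivatives can remove this dependence on the dimension. Non-polyhedral cones remain to be classified. Another open question is which particular families of matrices, such as those of overcomplete wavelet systems, lead to tractable problems.

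\begin{thebibliography}{99}
\bibitem{ahmadi} A.~A. Ahmadi, J. Zhang: On the complexity of finding a local minimizer of a quadratic function over a polytope. Math. Program. 195, 783--792 (2022).
\bibitem{beck} A. Beck, N. Hallak: On the convergence to stationary points of deterministic and randomized feasible descent directions methods. SIAM J. Optim. 30, 56--79 (2020).
\bibitem{bello} Y. Bello-Cruz, J.~G. Melo, R.~V.~G. Serra: A proximal gradient splitting method for solving convex vector optimization problems. Optimization 71, 33--53 (2022).
\bibitem{bouza} G. Bouza, E. Quintana, C. Tammer: A steepest descent method for set optimization problems with set-valued mappings of finite cardinality. J. Optim. Theory Appl. 190, 711--743 (2021).
\bibitem{davis} D. Davis, D. Drusvyatskiy: Stochastic model-based minimization of weakly convex functions. SIAM J. Optim. 29, 207--239 (2019).
\bibitem{gjs} M.~R. Garey, D.~S. Johnson, L. Stockmeyer: Some simplified NP-complete graph problems. Theoret. Comput. Sci. 1, 237--267 (1976).
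\bibitem{green} D. Greenstein, N. Hallak: Randomized and oracle-based feasible directions methods for nonsmooth nonconvex constrained optimization. arXiv:2611.07691 (2026).
\bibitem{khan} A.~A. Khan, C. Tammer, C. Z\u{a}linescu: Set-valued Optimization. Springer (2015).
\bibitem{lin} X. Lin et al.: Few for many: Tchebycheff set scalarization for many-objective optimization. ICLR (2025).
\bibitem{nesterov} Yu. Nesterov: Smooth minimization of non-smooth functions. Math. Program. 103, 127--152 (2005).
\bibitem{pang} J.-S. Pang, M. Razaviyayn, A. Alvarado: Computing B-stationary points of nonsmooth DC programs. Math. Oper. Res. 42, 95--118 (2017).
\bibitem{source} R. Raushan, D. Ghosh, Anshika, V. Vetrivel: Proximal gradient methods for unconstrained set optimization problems with set-valued maps of finite cardinality. arXiv:2607.25252 (2026).
\bibitem{hz} R. Raushan, D. Ghosh, Z.-Y. Peng: Hager--Zhang conjugate gradient method for set optimization with set-valued objective map of finite cardinality. arXiv:2607.13383 (2026).
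\bibitem{tanabe} H. Tanabe, E.~H. Fukuda, N. Yamashita: Proximal gradient methods for multiobjective optimization and their applications. Comput. Optim. Appl. 72, 339--361 (2019).
\bibitem{tian} L. Tian, A.~M.-C. So: Testing approximate stationarity concepts for piecewise affine functions. arXiv:2501.03224 (2025).
\bibitem{tuyen} N.~V. Tuyen, M.~N. Dao, T.~V. Nghi: A proximal subgradient algorithm for constrained multiobjective DC-type optimization. arXiv:2512.24717.
\end{thebibliography}

\end{document}
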